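# The Delay Exponent for Detecting a Moving Anomaly in Random Sensor Networks With Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives one symbol per time step from each of $n$ sensors, in unknown order, and must detect an anomaly that affects one sensor at a time and may move. Sun and Zou showed that, for a fixed network, the optimal delay at mean time to false alarm $\gamma$ is asymptotically $(\log\gamma)/I_n$, where $I_n$ is a minimal divergence between permutation mixtures. We determine how $I_n$ decays when all the sensors are different. The alphabet has a fixed size $d+1$, the pre-change probabilities and the sizes of the changes are bounded away from zero, and the sensor parameters are drawn independently from a bounded density and are known to the detector. If $d\ge2$ and each change is as likely as its opposite, then, in probability,

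$$\log\frac1{I_n}\sim\Big(1-\frac1d\Big)\Big(\frac{d!\,n}{2}\Big)^{1/d}\log n,$$

whatever the density. For one-bit sensors under the same symmetry, $\log(1/I_n)=\Theta(n)$. Without symmetry, we characterize the densities for which the delay is polynomial in $n$. The blow-up requires moves at consecutive time steps. If moves are at least $L\ge2$ steps apart, a correlation test has delay $O((n+n^2/L)\log\gamma)$, whether or not the network is random. This order is optimal when $\gamma\ge n^4$ and the convex hull of the changes contains zero.

## I. Introduction

Naming one of $n$ sensors takes $\log_2n$ bits, while a quantized measurement may take only one or two. Large networks therefore have a reason to send measurements without identities, and privacy gives another. This has motivated a theory of detection from unlabeled samples [1]–[4].

Sun and Zou [1] treated the sequential problem in which an anomaly affects a single unknown sensor that may change with time. They proved that a weighted mixture cumulative sum (CuSum) algorithm is asymptotically optimal, with delay $(\log\gamma)/I_n$. In their analysis the network is fixed and $\gamma\to\infty$, and their experiments use at most eight sensors. The number $I_n$ is defined by an optimization over mixtures of all labelings, and its dependence on $n$ is not examined. That dependence decides whether labels can be dropped in the large networks for which the model was proposed.

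This paper studies that dependence for networks in which no two sensors are alike. For the symmetric random networks defined in Section II, and for large $\gamma$, the results are as follows. Here $c_d=(1-1/d)(d!/2)^{1/d}$.

| Samples | Anomaly | Optimal delay divided by $\log\gamma$ |
|---|---|---|
| labeled | moves freely | $\Theta(n)$ |
| unlabeled | static | $\Theta(n)$ |
| unlabeled | moves at least $L\ge2$ steps apart | $\Theta(n+n^2/L)$ |
| unlabeled, $d+1\ge3$ symbols | moves freely | $\exp\{(c_d+o(1))\,n^{1/d}\log n\}$ |
| unlabeled, two symbols | moves freely | $\exp\{\Theta(n)\}$ |

The first two rows are baselines: mobility alone and anonymity alone each cost a factor $n$. Together they cost more than any power of $n$. For ternary sensors the factor is $n^{(1/2+o(1))\sqrt n}$.

### A. Contributions and Major Challenges

Section III treats anomalies that are static or move at limited speed. Such an anomaly can cancel its average effect on the histogram of the samples, but it leaves a correlation between nearby time steps. We construct a quadratic statistic whose mean is positive along every trajectory with moves at least $L\ge2$ steps apart. The resulting algorithm is order optimal whenever the cancellation is possible and $\gamma\ge n^4$ (Theorem 3).

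Section IV treats the freely moving anomaly of [1] and contains the main result (Theorem 7). Regard sensor $k$ as a point $p_k$ of the probability simplex, with an arrow $\delta_k$ pointing to its post-change distribution. The delay is governed by the least degree $R_n$ of a polynomial that increases in the direction of every arrow. Below that degree, the anomaly can randomize its location so that its effects cancel. For symmetric random networks, the theorem of Wendel and Cover places $R_n$ where the number of monomials reaches $n/2$. This is the origin of $c_d$.

The major challenge is achievability. The Wendel–Cover theorem supplies a polynomial with the right signs but says nothing about its margin. Polynomial anti-concentration with a union bound over the sensors loses a factor $\exp\{O(n^{1/d}\log n)\}$, which would destroy the constant $c_d$. We prove that an arbitrarily small increase in degree, on the scale $n^{1/d}$, yields a margin of at least $\exp\{-O(n^{1/d})\}$ (Theorem 6). The proof establishes stable interpolation on all subsets of sensors simultaneously.

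### B. Related Work

Error exponents for testing with unlabeled samples were obtained in [2], [3], and a change affecting all sensors at once was studied in [4]. The worst-trajectory version of Lorden's criterion [6] was analyzed for labeled samples in [5] and for unlabeled samples in [1]. Both papers keep the network fixed. Our passage from divergence to delay uses the argument of Lai [7].

Changing one component of a permutation mixture corresponds to a static anomaly. Han and Niles-Weed [8] bounded the resulting squared total variation distance by $O(1/n)$. Shvets [9] found the exact coefficient of $1/n$ in smooth divergences for two sensor types. These results do not address cancellation between different locations of the anomaly.

Sums of independent categorical variables are close when their low-degree parameter moments agree [10]–[12]. Diakonikolas, Kane and Stewart [12] also argued in the converse direction by applying Cauchy's formula to generating functions, and the scale $n^{1/d}\log n$ is implicit in their covering bounds. Lemma 1 and Theorem 5 adapt these two principles to mixtures. In our problem the summands are given, only nonnegative mixture weights can be chosen, and the constant in the exponent is to be identified.

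The threshold at twice the dimension is due to Wendel [13] and Cover [14]. Friedland and Yomdin [15] bound the conditioning of multivariate interpolation at $n$ nodes for degree at least $n-1$, whereas we need degree of order $n^{1/d}$. Our margin proof borrows the separation of sparse and spread vectors from random matrix theory [16], a sample compression argument [17], and the multivariate Remez inequality [18].

## II. Problem Formulation

Each of $n$ sensors produces symbols in $\{0,1,\dots,d\}$, independently across sensors and time. Sensor $k$ has distribution $p_k$ normally and $q_k$ while it is affected. We identify a distribution $p$ with $(p(1),\dots,p(d))\in\mathbb R^d$ and put $\delta_k=q_k-p_k$. Throughout, for a fixed $\eta\in(0,1)$,

$$p_k(x)\ge\eta\quad(0\le x\le d),\qquad |\delta_k|\ge\eta, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. Note that $|\delta_k|^2\le2$. We write $\Gamma=2/\eta$.

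The anomaly appears at an unknown time $\nu$ and affects sensor $S[t]$ at each time $t\ge\nu$. The fusion center knows all $p_k$ and $q_k$. At time $t$ it receives the vector $X^n[t]$ of samples after an unknown permutation. Let $\Omega$ denote the sequence of permutations.

A *move* is a time $t>\nu$ with $S[t]\ne S[t-1]$. Let $\mathcal S_L$ be the set of trajectories whose moves are at least $L$ steps apart, and let $\mathcal S_\infty$ be the set of constant trajectories. The worst-case average detection delay and the worst-case average run length of a stopping time $\tau$ are

$$\mathrm{WADD}_L(\tau)=\sup_{\nu\ge1}\ \sup_{S\in\mathcal S_L}\ \sup_\Omega\ \operatorname{ess\,sup}\ \mathbb E^{S,\nu}_\Omega\big[(\tau-\nu)^+\mid X^n[1],\dots,X^n[\nu-1]\big],$$

$$\mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$

We study

$$\mathsf D_L(\gamma)=\inf\{\mathrm{WADD}_L(\tau):\mathrm{WARL}(\tau)\ge\gamma\}.$$

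The static and dynamic problems of [1] are the cases $L=\infty$ and $L=1$.

Let $N[t]\in\mathbb Z^d$ count the symbols $1,\dots,d$ in $X^n[t]$. Its law is $P_0$ before the change and $P_k$ when sensor $k$ is affected, with expectations $\mathbb E_0$ and $\mathbb E_k$. For a probability vector $\beta$, set $P_\beta=\sum_k\beta_kP_k$, and let

$$I_n=\min_\beta D(P_\beta\|P_0).$$

This is the number $I_{\beta^*}$ of [1]. We have $P_\beta\le P_0/\eta$, and the second derivative of $x\log x$ is at least $\eta$ on $(0,1/\eta]$. Hence

$$\tfrac\eta2\,\chi^2(P_\beta\|P_0)\le D(P_\beta\|P_0)\le\chi^2(P_\beta\|P_0). \tag{2}$$

**Lyapunov polynomials.** Let $\mathcal P_r$ be the space of real polynomials on $\mathbb R^d$ of degree at most $r$ with no constant term. Its dimension $M_r=\binom{r+d}{d}-1$ satisfies

$$r^d/d!\le M_r\le(r+d)^d/d!. \tag{3}$$

The norm $\|\phi\|$ of a polynomial is the Euclidean norm of its monomial coefficients. Define

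$$a_k(\phi)=\delta_k\cdot\nabla\phi(p_k).$$

We call $\phi$ a *Lyapunov polynomial* if $a_k(\phi)>0$ for every $k$. Its *margin* is $\min_ka_k(\phi)/\|\phi\|$. Let $R_n$ be the least degree of a Lyapunov polynomial, with $R_n=\infty$ if there is none.

A probability vector $\beta$ is *$r$-balanced* if $\sum_k\beta_ka_k$ vanishes on $\mathcal P_r$. Every $\beta$ is $0$-balanced. By the separating hyperplane theorem, an $r$-balanced vector exists if and only if $r<R_n$.

**Random networks.** In a *random network*, the pairs $(p_k,\delta_k)$ are drawn independently from a bounded density $f$ on $\mathbb R^{2d}$. The density does not depend on $n$ and is supported on admissible pairs satisfying (1). Put

$$\omega=\int\min\{f(p,\delta),f(p,-\delta)\}\,dp\,d\delta.$$

The network is *symmetric* if $\omega=1$. For example, $p$ may be uniform on a small ball inside the simplex, with $\delta$ independent and uniform on a small spherical shell centered at zero.

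"With high probability" refers to the draw of the network as $n\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\eta$, $f$ and any parameters fixed in the statement at hand.

## III. Static and Slowly Moving Anomaly

The results of this section hold for every network satisfying (1).

### A. Universal Lower Bound on WADD

The following estimate underlies all our lower bounds.

**Lemma 1.** *If $0\le r<n$ and $\beta$ is $r$-balanced, then*

$$\chi^2(P_\beta\|P_0)\le4\,\Gamma^{r+2}\binom n{r+1}^{-1}.$$

The proof is given in Appendix A. It shows that the effect of a balanced anomaly can be transferred to any group of $r+1$ sensors, and then averages over the groups. The next lemma converts such an estimate into a bound on the delay.

**Lemma 2.** *Let $0<J\le1/2$. Suppose that for some random trajectory in $\mathcal S_L$, the law $Q_m$ of the first $m$ post-change histograms satisfies $D(Q_m\|P_0^{\otimes m})\le mJ$ for all $m$. Then, with an absolute constant $c$,*

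$$\mathsf D_L(\gamma)\ge cJ^{-1}\log(1+\gamma J)\qquad\text{for all }\gamma\ge16.$$

**Theorem 1.** *Let $n\ge C$, $\gamma\ge n^4$ and $1\le L\le\infty$. Then $\mathsf D_L(\gamma)\ge cn\log\gamma$. If $0\in\operatorname{conv}\{\delta_1,\dots,\delta_n\}$, then*

$$\mathsf D_L(\gamma)\ge c\,(n+n^2/L)\log\gamma.$$

Lemma 2 and Theorem 1 are proved in Appendix B.

### B. Correlation CuSum Algorithm

Both of our algorithms have the same outer form. Divide time into windows of length $w$, and compute a statistic $U$ from the histograms in each window. Given $V\ge1$, group the windows into batches of $\lceil40V\rceil$. Set $\xi_i=1$ if the average of $U$ over batch $i$ is at least $1/2$, and $\xi_i=-1$ otherwise. Run the recursion

$$W_0=0,\qquad W_i=(W_{i-1}+\xi_i)^+, \tag{4}$$

and stop at the end of the first batch with $W_i\ge b=\lceil\log(1+\gamma)\rceil$.

**Lemma 3.** *Suppose that $U$ has mean zero before the change, and mean at least one on every post-change window of every trajectory in $\mathcal S_L$. Suppose that its variance is at most $V$ in both cases. Then, for $\gamma\ge2$, the rule (4) has $\mathrm{WARL}\ge\gamma$ and $\mathrm{WADD}_L\le CwV\log\gamma$.*

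For $L\ge2$, let $h=\min\{n,\lfloor(L+1)/3\rfloor\}$ and $w=3h$. Split each window into three consecutive blocks of length $h$. Let $Y_1,Y_2,Y_3$ be the block averages of $N[t]-\sum_kp_k$. The correlation CuSum $T_C$ is the rule (4) with

$$U=\eta^{-2}\,(Y_1\cdot Y_2+Y_2\cdot Y_3-Y_1\cdot Y_3),\qquad V=\frac{81n^2}{\eta^4h^2}. \tag{5}$$

A window contains at most one move. The negative term in (5) removes the inner product between the changes at the old and new locations, whose sign is unknown.

**Theorem 2.** *For $2\le L\le\infty$ and $\gamma\ge2$: 1) $\mathrm{WARL}(T_C)\ge\gamma$; and 2) $\mathrm{WADD}_L(T_C)\le C(n+n^2/L)\log\gamma$.*

Lemma 3 and Theorem 2 are proved in Appendix C.

**Theorem 3.** *Let $n\ge C$, $\gamma\ge n^4$ and $2\le L\le\infty$. If $L\ge n$ or $0\in\operatorname{conv}\{\delta_1,\dots,\delta_n\}$, then*

$$\mathsf D_L(\gamma)=\Theta\big((n+n^2/L)\log\gamma\big),$$

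*and $T_C$ attains this order.*

*Proof.* The bounds in Theorems 1 and 2 match. ∎

The convex hull condition is equivalent to $R_n\ge2$. By Lemma 4 below, it holds with high probability in every random network with $\omega>0$.

## IV. Quickest Dynamic Anomaly Detection

We now take $L=1$. The anomaly may choose its location independently at each step, which removes the temporal correlation used by $T_C$.

### A. Universal Lower Bound on WADD

**Theorem 4.** *Consider any network satisfying (1) and any integer $1\le r\le\min\{R_n,n\}$. Then*

$$I_n\le J_r:=4\,\Gamma^{r+1}\binom nr^{-1}.$$

*If $J_r\le1/2$, then $\mathsf D_1(\gamma)\ge cJ_r^{-1}\log(1+\gamma J_r)$ for all $\gamma\ge16$, with $c$ absolute.*

*Proof.* There is an $(r-1)$-balanced $\beta$. Apply Lemma 1 and (2), and then apply Lemma 2 to locations drawn independently from $\beta$. ∎

It remains to find how large $R_n$ typically is.

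**Lemma 4.** *In a random network, the following hold.*

1. *Almost surely, $R_n\le\lceil(d!\,n)^{1/d}\rceil$.*
2. *If $\omega=1$, then*
$$\Pr(R_n\le r)=\Pr\big(\mathrm{Bin}(n-1,\tfrac12)<M_r\big), \tag{6}$$
*and $R_n/n^{1/d}\to(d!/2)^{1/d}$ in probability.*
3. *For every $\varepsilon>0$, with high probability $R_n\ge(1-\varepsilon)(\omega\,d!\,n/2)^{1/d}$.*

The proof is given in Appendix D.

### B. Polynomial CuSum Algorithm

We next turn a Lyapunov polynomial into a statistic of the unlabeled samples. Define the Appell polynomials $H_\alpha$ of $P_0$ by the expansion

$$\frac{\prod_{x=1}^d(1+z_x)^{N_x}}{\prod_{k=1}^n(1+p_k\cdot z)}=\sum_\alpha H_\alpha(N)\,z^\alpha, \tag{7}$$

where $\alpha$ runs over multi-indices and $|\alpha|$ denotes total degree. For $\phi(p)=\sum_\alpha\phi_\alpha p^\alpha$ in $\mathcal P_r$, let

$$F_\phi=\sum_{1\le|\alpha|\le r}\frac{\phi_\alpha}{\kappa_\alpha}H_\alpha,\qquad\kappa_\alpha=(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}.$$

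We will see that $\mathbb E_0F_\phi=0$ and $\mathbb E_kF_\phi=a_k(\phi)$. If $\phi$ has margin $\Delta>0$, the polynomial CuSum $T_\phi$ is the rule (4) with

$$w=1,\qquad U=\frac{F_\phi(N[t])}{\Delta\|\phi\|},\qquad V=\frac{r^2}{\eta\Delta^2}\Big(\frac{4en}r\Big)^r. \tag{8}$$

**Theorem 5.** *Consider any network satisfying (1). Let $1\le r\le n$, and let $\phi\in\mathcal P_r$ be a Lyapunov polynomial with margin $\Delta$. With $V$ as in (8) and $\gamma\ge2$: 1) $\mathrm{WARL}(T_\phi)\ge\gamma$; 2) $\mathrm{WADD}_1(T_\phi)\le CV\log\gamma$; and 3) $I_n\ge1/(2V)$.*

The proof is given in Appendix E. Theorems 4 and 5 share the main factor $(n/r)^r$, so they agree on the logarithmic scale if the margin is not too small. The next theorem provides such a margin.

**Theorem 6.** *Consider a random network with $d\ge2$, and fix $\zeta>0$. With high probability, there is a Lyapunov polynomial of degree at most $R_n+\zeta n^{1/d}$ with margin at least $\exp(-Cn^{1/d})$.*

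The proof is given in Appendix F. It does not use symmetry. A polynomial of largest margin in $\mathcal P_r$ can be found by minimizing $\|\phi\|^2$ subject to $a_k(\phi)\ge1$ for all $k$.

### C. The Delay Exponent

Say that sequences $A_n^-$ and $A_n^+$ *bracket the delay* if, with high probability, $A_n^-\le1/I_n\le A_n^+$ and

$$cA_n^-\log\Big(1+\frac\gamma{A_n^-}\Big)\le\mathsf D_1(\gamma)\le A_n^+\log\gamma\qquad\text{for all }\gamma\ge16, \tag{9}$$

with the upper bound achieved by a polynomial CuSum.

**Theorem 7.** *Consider a random network, fix $\varepsilon>0$, and let $c_d=(1-1/d)(d!/2)^{1/d}$.*

1. *If $d\ge2$ and the network is symmetric, the delay is bracketed by*
$$A_n^\pm=\exp\{(c_d\pm\varepsilon)\,n^{1/d}\log n\}.$$
*In particular, $\log(1/I_n)/(n^{1/d}\log n)\to c_d$ in probability.*
2. *If $d\ge2$, then for every bounded density $f$,*
$$\frac{\log(1/I_n)-(1-1/d)R_n\log n}{n^{1/d}\log n}\to0\quad\text{in probability}.$$
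*If also $\omega>0$, the bracket in part 1 holds with $\omega^{1/d}c_d-\varepsilon$ and $2^{1/d}c_d+\varepsilon$ in place of $c_d-\varepsilon$ and $c_d+\varepsilon$.*
3. *If $d=1$ and $\omega>0$, the delay is bracketed by $A_n^-=e^{cn}$ and $A_n^+=e^{Cn}$.*

The bound (9) also covers moderate false alarm levels. For $16\le\gamma\le A_n^-$, every algorithm has delay at least a constant multiple of $\gamma$. The rule that ignores the data and stops at time $\lceil\gamma\rceil$ is then order optimal.

We can also say exactly which densities avoid a superpolynomial delay.

**Theorem 8.** *Consider a random network with $d\ge1$.*

1. *If some nonconstant polynomial $\phi$ satisfies $\delta\cdot\nabla\phi(p)\ge0$ almost surely under $f$, then with high probability $\mathsf D_1(\gamma)\le n^C\log\gamma$ for all $\gamma\ge2$.*
2. *Otherwise, for every fixed $K$, with high probability $\liminf_{\gamma\to\infty}\mathsf D_1(\gamma)/\log\gamma\ge n^K$.*

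Theorems 7 and 8 are proved in Appendix G.

For comparison, with labels the $\chi^2$ divergence of the mixture is $\sum_k\beta_k^2\chi^2(q_k\|p_k)$. Its minimum over $\beta$ is $\Theta(1/n)$ under (1), and (2) remains valid. Together with [5], this gives the first row of the table in Section I.

## V. Numerical Example

Theorem 4 and formula (6) can be evaluated without simulation. Take a symmetric network of $n=10^4$ two-bit sensors, so that $d=3$, and let $\eta=0.1$. Since $M_{28}=4494$, formula (6) and Hoeffding's inequality give $\Pr(R_n\le28)<10^{-22}$. Outside that event,

$$I_n\le4\cdot20^{30}\binom{10^4}{29}^{-1}<10^{-45}.$$

Slowly growing alphabets do not restore a polynomial delay. Suppose that $d$, $\eta$ and the symmetric density vary with $n$, and that $1/\eta=n^{o(1)}$. For fixed $r$ we have $M_r\le(d+1)^r\le\eta^{-r}=n^{o(1)}$. The same two formulas then give $I_n\le n^{-r+o(1)}$ with high probability, for every fixed $r$.

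## VI. Conclusion

For symmetric random networks over a fixed alphabet of at least three symbols, we found the logarithm of the optimal delay coefficient to first order. It is $c_d\,n^{1/d}\log n$, independently of the density of the sensor parameters. If the network is sampled at least twice between moves of the anomaly, the coefficient falls to $O(n^2)$.

The leading constant remains undetermined for one-bit sensors. For asymmetric densities, we have reduced it to the growth of $R_n$ but have not evaluated it. All of our results take the sensor distributions as given and do not cover re-encoding at the sensors.

## Appendix A: Proof of Lemma 1

Let $X_i$ be the sample of sensor $i$ before the permutation. For real $z$ near $0$, put

$$g_i=1+p_i\cdot z,\qquad G=\prod_ig_i,\qquad Z=\prod_{x=1}^d(1+z_x)^{N_x}=\prod_i(1+z_{X_i}),$$

where $z_0=0$. Then $\mathbb E_0Z=G$ and $\mathbb E_kZ-\mathbb E_0Z=G\,(\delta_k\cdot z)/g_k$.

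If $u$ is a difference of two distributions on $\{0,\dots,d\}$, let $h_i^u=u(X_i)/p_i(X_i)$. This variable has mean zero and second moment at most $\Gamma$. For any set $\mathcal A$ of sensors, independence gives

$$\mathbb E_0\Big[Z\prod_{i\in\mathcal A}h_i^{u_i}\Big]=G\prod_{i\in\mathcal A}\frac{u_i\cdot z}{g_i}. \tag{10}$$

Fix $\mathcal A=\{i_1<\dots<i_{r+1}\}$. Iterating the identity $\frac1{g_k}=\frac1{g_i}+\frac{g_i-g_k}{g_i}\cdot\frac1{g_k}$ gives Newton's expansion

$$\frac1{g_k}=\sum_{j=1}^{r+1}\frac1{g_{i_j}}\prod_{l<j}\frac{g_{i_l}-g_k}{g_{i_l}}+\frac1{g_k}\prod_{i\in\mathcal A}\frac{g_i-g_k}{g_i}.$$

Multiply by $\beta_k(\delta_k\cdot z)$ and sum over $k$. The terms of the expansion with $j\le r$ are polynomials in $g_k$ of degree less than $r$, with coefficients independent of $k$. Their contributions vanish because $\beta$ is $r$-balanced and, for $1\le j\le r$,

$$(\delta_k\cdot z)\,g_k^{j-1}=a_k(\phi)\qquad\text{with }\phi(p)=\frac{(1+p\cdot z)^j-1}{j}\in\mathcal P_r.$$

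To express the two remaining terms, define

$$Y_{\mathcal A,k}=h_{i_{r+1}}^{\delta_k}\prod_{l\le r}h_{i_l}^{p_{i_l}-p_k},\qquad Y'_{\mathcal A,k}=h_k^{\delta_k}\prod_{i\in\mathcal A}h_i^{p_i-p_k}.$$

If $k\in\mathcal A$, both $Y'_{\mathcal A,k}$ and the last term of the expansion are zero. Since $g_i-g_k=(p_i-p_k)\cdot z$, equation (10) yields

$$\sum_k\beta_k\mathbb E_kZ-\mathbb E_0Z=\mathbb E_0\Big[Z\sum_k\beta_k(Y_{\mathcal A,k}+Y'_{\mathcal A,k})\Big].$$

A signed measure on histograms is determined by its generating function. Hence, for every $\mathcal A$,

$$\frac{dP_\beta}{dP_0}-1=\mathbb E_0\Big[\sum_k\beta_k(Y_{\mathcal A,k}+Y'_{\mathcal A,k})\,\Big|\,N\Big].$$

Average this identity over all $\mathcal A$ of size $r+1$. For fixed $k$, the variables $Y_{\mathcal A,k}$ are orthogonal for distinct $\mathcal A$, because they are products of centered factors over different sets of sensors. The same holds for $Y'_{\mathcal A,k}$. Jensen's and Minkowski's inequalities give

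$$\sqrt{\chi^2(P_\beta\|P_0)}\le\binom n{r+1}^{-1/2}\big(\Gamma^{(r+1)/2}+\Gamma^{(r+2)/2}\big).$$

Since $\Gamma\ge1$, the lemma follows. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $\mathrm{WARL}(\tau)\ge\gamma$, and draw the permutations independently and uniformly. The mean time to false alarm is still at least $\gamma$. Given the histograms, the observed vectors have the same law under all hypotheses, so divergences can be computed from the histograms.

Fix an integer $1\le m<\gamma$. There is a $\nu$ with $\mathbb P^\infty(\tau\ge\nu)>0$ and

$$\mathbb P^\infty(\tau<\nu+m\mid\tau\ge\nu)\le m/\gamma.$$

Otherwise we would have $\mathbb E^\infty\tau<m\sum_{j\ge0}(1-m/\gamma)^j=\gamma$.

Start the random trajectory at this $\nu$, and let $u$ be the resulting probability of $\{\tau<\nu+m\}$ given $\{\tau\ge\nu\}$. The conditioning involves only pre-change samples. The data processing inequality therefore gives $u\log(\gamma/m)-\log2\le mJ$. A worst-case delay dominates an averaged one, so

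$$\mathrm{WADD}_L(\tau)\ge m(1-u)\ge m\Big(1-\frac{mJ+\log2}{\log(\gamma/m)}\Big).$$

If $\gamma J\le256$, take $m=\lfloor\min\{\gamma/16,(\log2)/J\}\rfloor$. Otherwise take $m=\lfloor\log(\gamma J)/(8J)\rfloor$, for which $\gamma/m\ge\sqrt{\gamma J}$. In both cases $m\ge1$, the expression in parentheses is at least $1/2$, and $m\ge cJ^{-1}\log(1+\gamma J)$. ∎

*Proof of Theorem 1.* Lemma 1 with $r=0$ gives $\chi^2(P_k\|P_0)\le4\Gamma^2/n$. Lemma 2, applied to a constant trajectory, gives the first bound. It also gives the second when $L>n$.

Let $L\le n$ and $\sum_k\beta_k\delta_k=0$, so that $\beta$ is $1$-balanced. Put

$$G_{kl}=\mathbb E_0\Big[\Big(\frac{dP_k}{dP_0}-1\Big)\Big(\frac{dP_l}{dP_0}-1\Big)\Big].$$

By Lemma 1, $|G_{kl}|\le C/n$ and $\sum_{k,l}\beta_k\beta_lG_{kl}\le C/n^2$.

Let the anomaly draw an independent location from $\beta$ every $L$ steps. The first $\ell\le L$ histograms of such a period have $\chi^2$ divergence from $P_0^{\otimes\ell}$ equal to

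$$\sum_{k,l}\beta_k\beta_l(1+G_{kl})^\ell-1\le\ell\sum_{k,l}\beta_k\beta_lG_{kl}+\frac{C\ell^2}{n^2}\le\frac{C\ell L}{n^2}.$$

Here we used $\ell|G_{kl}|\le C$. Kullback–Leibler divergences add over the independent periods, so Lemma 2 applies with $J=CL/n^2$, where we may take $C\ge1$. Finally, $\gamma\ge n^4$ implies $\gamma J\ge\sqrt\gamma$. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* For a fixed trajectory, the $\xi_i$ are independent and do not depend on the permutations. By Chebyshev's inequality, $\mathbb P(\xi_i=1)\le1/10$ for a pre-change batch and $\mathbb P(\xi_i=1)\ge9/10$ for a post-change batch.

Without a change, $\mathbb Ee^{\xi_i}<1$ and $e^{W_i}\le1+e^{W_{i-1}+\xi_i}$. Thus $e^{W_i}-i$ is a supermartingale. By optional stopping, the expected number of batches until the alarm is at least $e^b-1\ge\gamma$.

On each complete post-change batch, the conditional mean increment of $W$ is at least $4/5$. Also $0\le W\le b$ up to the alarm. Whatever the past, the expected number of such batches is therefore at most $5b/4$. Allowing one more batch for the one containing $\nu$ gives the delay bound. ∎

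*Proof of Theorem 2.* We check the hypotheses of Lemma 3. The $Y_i$ are independent and have mean zero before the change, so $\mathbb EU=0$ there.

On a post-change window, $m_i=\mathbb EY_i$ is the average of $\delta_{S[t]}$ over block $i$, and

$$\eta^2\,\mathbb EU=|m_2|^2+(m_1-m_2)\cdot(m_2-m_3).$$

Since $3h\le L+1$, the location changes at most once within the window. If it is constant on the middle block, then $m_2$ equals $m_1$ or $m_3$, and the right side is $|m_2|^2\ge\eta^2$. Otherwise $m_1=\delta_k$, $m_3=\delta_l$ and $m_2=\lambda\delta_k+(1-\lambda)\delta_l$ for some $k,l$ and $\lambda\in(0,1)$. The right side is then $\lambda|\delta_k|^2+(1-\lambda)|\delta_l|^2\ge\eta^2$.

In all cases $\mathbb E|Y_i|^2\le2+n/h\le3n/h$. Hence $\mathbb E(Y_i\cdot Y_j)^2\le9n^2/h^2$ for $i\ne j$, and $\mathbb EU^2\le V$. Lemma 3 bounds the delay by $C(n^2/h)\log\gamma$, and $h\ge\min\{n,L/4\}$. ∎

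## Appendix D: Proof of Lemma 4

We first record two estimates that are also needed later. Let

$$\mathcal Q=\Big\{p\in[0,1]^d:\sum_{x=1}^dp(x)\le1-\eta\Big\}.$$

Let $\mu$ be the law under which $p$ is uniform on $\mathcal Q$ and $\delta$ is independent and uniform on the ball of radius $2$ about the origin. The law with density $f$ is at most $C\mu$.

For $p\in\mathcal Q$, we have $\sum_\alpha|\partial_ip^\alpha|\le\sum_{j\ge1}j(1-\eta)^{j-1}=\eta^{-2}$. Therefore, in every degree,

$$|v\cdot\nabla\phi(p)|\le B\|\phi\|\quad\text{for }|v|\le2,\qquad B=2\sqrt d\,\eta^{-2}. \tag{11}$$

The Remez inequality of [18] states that if $\mathcal K\subset\mathbb R^D$ is a convex body, $E\subset\mathcal K$ has positive volume, and $g$ is a real polynomial of degree at most $r$, then

$$\sup_{\mathcal K}|g|\le\Big(\frac{4D\operatorname{vol}\mathcal K}{\operatorname{vol}E}\Big)^r\sup_E|g|.$$

Take $\mathcal K=[-2,2]^{2d}$ and $r\ge1$. Expansion in products of Chebyshev polynomials gives $\|g\|\le C^r\sup_{\mathcal K}|g|$. Apply the inequality to a sublevel set of $|g|$. We obtain, under either $f$ or $\mu$ and whenever $\|g\|\ge1$,

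$$\Pr\big(|g(p,\delta)|\le t^r\big)\le Ct\quad(t>0),\qquad\mathbb E\,|g(p,\delta)|^{-1/(2r)}\le C. \tag{12}$$

The second bound follows by integrating the first, and $C$ does not depend on $r$. For $\phi\in\mathcal P_r$, the polynomial $g=\delta\cdot\nabla\phi(p)$ has degree at most $r$ and $\|g\|\ge\|\phi\|$. Thus (12) applies to $a_k(\phi)$ when $\|\phi\|\ge1$.

*Part 1.* Any collection of fewer than $M_r$ of the functionals $a_k$ annihilates some unit $\phi\in\mathcal P_r$. By (12), a further independent functional almost surely does not. So any collection of at most $M_r$ of them is almost surely linearly independent. If $M_r\ge n$, the equations $a_k(\phi)=1$ can all be solved. Now use (3).

*Part 2.* Wendel's theorem [13], [14] concerns $n$ independent random vectors in $\mathbb R^M$ that are symmetric about the origin and almost surely in linear general position. It states that they lie in a common open half-space through the origin with probability $2^{1-n}\sum_{i<M}\binom{n-1}i$. Applied to the $a_k$ on $\mathcal P_r$, this is (6). The limit follows from (3) and the law of large numbers.

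*Part 3.* We may assume $\omega>0$. Then $f$ is a mixture in which a symmetric bounded density has weight $\omega$. The sensors drawn from that component form a symmetric network of size $\mathrm{Bin}(n,\omega)$. A Lyapunov polynomial for the whole network is also one for this subnetwork, so part 2 applies. ∎

## Appendix E: Proof of Theorem 5

Let $\Psi(z)$ be the left side of (7). Then $\mathbb E_0\Psi=1$ and

$$\mathbb E_k\Psi-1=\frac{\delta_k\cdot z}{1+p_k\cdot z}=\delta_k\cdot\nabla_p\log(1+p\cdot z)\Big|_{p=p_k}.$$

Since $\log(1+p\cdot z)=\sum_{\alpha\ne0}\kappa_\alpha p^\alpha z^\alpha$, comparing coefficients gives $\mathbb E_0F_\phi=0$ and $\mathbb E_kF_\phi=a_k(\phi)$. Hence $\mathbb E_0U=0$ and $\mathbb E_kU\ge1$.

Put $\rho=\frac12\sqrt{r/n}\le\frac12$, and take complex $z$ with $|z_x|=\rho$ for $1\le x\le d$. Then $|1+p_k\cdot z|\ge1/2$. With $X_k$ and $z_0=0$ as in Appendix A,

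$$\mathbb E_0|1+z_{X_k}|^2\le|1+p_k\cdot z|^2+\rho^2.$$

By independence, $\mathbb E_0|\Psi(z)|^2\le(1+4\rho^2)^n\le e^r$. Parseval's identity on this torus gives

$$\sum_\alpha\rho^{2|\alpha|}\,\mathbb E_0H_\alpha^2\le e^r.$$

Because $|\kappa_\alpha|\ge1/r$ for $1\le|\alpha|\le r$, the Cauchy–Schwarz inequality yields

$$\mathbb E_0F_\phi^2\le r^2\rho^{-2r}e^r\|\phi\|^2=r^2(4en/r)^r\|\phi\|^2.$$

Thus $\mathbb E_0U^2\le\eta V$, and $P_k\le P_0/\eta$ gives $\mathbb E_kU^2\le V$. In particular $V\ge1$, and Lemma 3 proves parts 1 and 2.

For any $\beta$, the Cauchy–Schwarz inequality gives

$$1\le\Big(\sum_k\beta_k\mathbb E_kU\Big)^2\le\eta V\,\chi^2(P_\beta\|P_0).$$

Part 3 follows from (2). ∎

## Appendix F: Proof of Theorem 6

We show that $a_k(\phi)$ can be very small only at a limited number of sensors, and that the values at those sensors can be repaired by interpolation. Fix $\theta\in(0,1)$. Constants in this appendix may depend on $\theta$.

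**Lemma 5.** *There is $\epsilon\in(0,1)$ such that, with high probability, for every $r\ge1$ and every unit $\phi\in\mathcal P_r$,*

$$\#\{k:|a_k(\phi)|\le\epsilon^r\}\le M_r+\theta n.$$

*Proof.* Only degrees with $M_r\le n$ matter. Put $t=\sqrt{M_r}\,\epsilon^r\le(C\epsilon)^r$. For a monomial index $\alpha$ and a set $\mathcal T$ of sensors, let $\psi^{\alpha,\mathcal T}$ be the point of least norm in

$$\{\psi\in\mathcal P_r:\ \psi_\alpha=1,\ |a_k(\psi)|\le t\text{ for all }k\in\mathcal T\},$$

whenever this polyhedron is nonempty.

Suppose that $|a_k(\phi)|\le\epsilon^r$ on a set $\mathcal E$ with more than $M_r+\theta n$ elements. Dividing $\phi$ by its coefficient of largest modulus shows that $\psi^{\alpha,\mathcal E}$ exists for some $\alpha$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, it equals $\psi^{\alpha,\mathcal T}$ for some $\mathcal T\subset\mathcal E$ with $|\mathcal T|\le M_r$. Hence $|a_k(\psi^{\alpha,\mathcal T})|\le t$ on a set $\mathcal T'$ of $\lceil\theta n\rceil$ sensors disjoint from $\mathcal T$.

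For fixed $(r,\alpha,\mathcal T,\mathcal T')$, the polynomial $\psi^{\alpha,\mathcal T}$ has norm at least one and is independent of the sensors in $\mathcal T'$. By (12), the last event has probability at most $(C\epsilon)^{\theta n}$ for small $\epsilon$. There are at most $n^23^n$ such quadruples. A sufficiently small $\epsilon$ makes the union bound tend to zero. ∎

We identify functionals on $\mathcal P_r$ with vectors in $\mathcal P_r$ and write $\|\cdot\|_r$ for their norm. This norm is nondecreasing in $r$. Let

$$r_j=\min\{r:M_r\ge(1+\theta)j\}.$$

**Lemma 6.** *Let $d\ge2$. There is a constant $j_0$ such that, with high probability, for every $j_0\le j\le n$ and every $y\in\mathbb R^n$ with at most $j$ nonzero entries,*

$$\Big\|\sum_ky_ka_k\Big\|_{r_j}\ge e^{-Cn^{1/d}}\,\|y\|_\infty.$$

*Proof.* Choose $\lambda\in(0,1/4)$ so small that

$$2d\lambda\le\theta,\qquad(2\lambda)^{1/d}\big(1+\log(1/\lambda)\big)\le\tfrac14. \tag{13}$$

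For a given $j$, write

$$r=r_j,\qquad m=\lceil\lambda j\rceil,\qquad s=\lceil(d!\,m)^{1/d}\rceil,\qquad\Lambda=en/j\ge e.$$

By (3) and (13), we can choose $j_0$ so that, for $j\ge j_0$,

$$m\le2\lambda j,\qquad j+dm\le M_r,\qquad2s+1\le r. \tag{14}$$

We also have $r\le Cj^{1/d}$ and $m\le M_r\le C^r$.

*Claim.* There is a constant $C_*$ with the following property. Fix $j_0<j\le n$ and $t\in(0,1]$. With probability at least $1-2\Lambda^{-j}$,

$$\Big\|\sum_ky_ka_k\Big\|_r\ge t^2\Lambda^{-C_*r} \tag{15}$$

for every $y\in[-1,1]^n$ with at most $j$ nonzero entries, at least $m$ of which have modulus at least $t$.

To prove the claim, fix sets $\mathcal T\subset\mathcal E$ of sizes $m$ and $j$. Consider vectors supported on $\mathcal E$ with $|y_k|\ge t$ on $\mathcal T$. There are at most $(2\Lambda)^j$ such pairs of sets, and replacing $f$ by $\mu$ for the sensors in $\mathcal E$ costs a factor of at most $C^j$. It therefore suffices to bound the failure probability for a fixed pair, under $\mu$, by $2\Lambda^{-Kj}$ for a sufficiently large constant $K$. Steps 1–3 do this.

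**Step 1: a volume bound.** List the $dm$ functionals $\phi\mapsto\partial_i\phi(p_k)$, for $k\in\mathcal T$ and $1\le i\le d$, sensor by sensor. Follow them by the functionals $a_k$ for $k\in\mathcal E\setminus\mathcal T$. Let $\mathcal V$ be the volume of the parallelepiped that these vectors span in $\mathcal P_r$. It is the product of the distances of each vector from the span of its predecessors.

For $k\in\mathcal T$, choose a unit polynomial $g$ on $\mathbb R^d$ of degree at most $s$, with a constant term allowed, that vanishes at the earlier points $p_l$, $l\in\mathcal T$. This is possible because $\binom{s+d}d\ge m$, and $g$ can be chosen as a function of those points alone. After its constant term is removed, the polynomial

$$g(p)^2\,\big(p(i)-p_k(i)\big)$$

belongs to $\mathcal P_r$ and has norm at most $C^r$. Its gradient is zero at the earlier points. At $p_k$, its gradient is $g(p_k)^2$ times the $i$th coordinate vector. Hence each of the $d$ distances belonging to sensor $k$ is at least $C^{-r}g(p_k)^2$.

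For $k\in\mathcal E\setminus\mathcal T$, (14) allows us to choose a unit $\phi\in\mathcal P_r$ annihilated by all predecessors and depending only on them. The distance of $a_k$ from their span is at least $|a_k(\phi)|$.

Conditioning successively and using (12), we obtain $\mathbb E\,\mathcal V^{-1/(4dr)}\le C^j$. By Markov's inequality, for large $C_1$,

$$\mathcal V\ge\Lambda^{-C_1rj} \tag{16}$$

except with probability $\Lambda^{-Kj}$. This event does not involve the directions $\delta_k$, $k\in\mathcal T$. Condition on all other variables, and assume (16). Under $\mu$, those directions remain independent and uniform on a ball.

**Step 2: few small singular values.** Define $\Phi:(\mathbb R^d)^{\mathcal T}\to\mathcal P_r$ as follows. Send $v=(v_k)$ to the functional $\phi\mapsto\sum_{k\in\mathcal T}v_k\cdot\nabla\phi(p_k)$, and project onto the orthogonal complement of $\{a_k:k\in\mathcal E\setminus\mathcal T\}$.

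The product of the $dm$ singular values of $\Phi$ equals $\mathcal V$ divided by the volume spanned by those $a_k$. By (11) and (16), it is at least $B^{-j}\Lambda^{-C_1rj}$. Each singular value is at most $B\sqrt m\le C^r$.

If more than $m/2$ singular values were below $\Lambda^{-C_2r}$, their full product would be at most $\Lambda^{-C_2r\lambda j/2}C^{rdj}$. This is impossible for large $C_2$. So there is a subspace $\mathcal W$ with

$$\dim\mathcal W\le m/2,\qquad\|\Phi v\|\ge\Lambda^{-C_2r}\operatorname{dist}(v,\mathcal W)\quad\text{for all }v. \tag{17}$$

**Step 3: the random directions avoid $\mathcal W$.** Put $u=t^2\Lambda^{-C_3r}$. Suppose that one of the vectors $y$ under consideration satisfies $\|\sum_ky_ka_k\|_r<\Lambda^{-C_2r}u$. Let $v=(y_k\delta_k)_{k\in\mathcal T}$. Then $\Phi v$ is a projection of $\sum_ky_ka_k$, so (17) gives $\operatorname{dist}(v,\mathcal W)<u$. Also $|v|\le2\sqrt m$.

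The ball of radius $2\sqrt m$ in $\mathcal W$ has a $u$-net with at most $(6\sqrt m/u)^{m/2}$ points. Some net point $v'$ satisfies $|v-v'|\le2u$. For every $k\in\mathcal T$, the vector $\delta_k$ is then within $2u/t$ of the span of $v'_k$.

Since $d\ge2$, that span lies in a hyperplane. For fixed $v'$, these $m$ independent events therefore have probability at most $Cu/t$ each. The total probability is at most

$$\Big(\frac{6\sqrt m}u\Big)^{m/2}\Big(\frac{Cu}t\Big)^m\le\big(Cm^{1/4}\Lambda^{-C_3r/2}\big)^m\le\Lambda^{-Kj}$$

for large $C_3$, because $\lambda j\le m\le C^r$. This proves the claim with $C_*=C_2+C_3$.

**Step 4: induction on the support size.** For $j<j_0$, redefine $r_j=r_{j_0}$. By (12) and a union bound, with high probability each $a_k$ is at distance at least $n^{-C_0}$ from the span of any $j_0-1$ others in $\mathcal P_{r_{j_0}}$. Define deterministic numbers by $\sigma_j=n^{-C_0}$ for $j\le j_0$, and

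$$t_j=\frac{\sigma_m}{2Bj},\qquad\sigma_j=t_j^2\,(en/j)^{-C_*r_j}\qquad(j>j_0,\ m=\lceil\lambda j\rceil).$$

Since $\sum_{j=1}^n(j/(en))^j\to0$, with high probability the claim holds with $t=t_j$ for all $j_0<j\le n$.

On these events, we show that $\|\sum_ky_ka_k\|_{r_j}\ge\sigma_j$ whenever $\|y\|_\infty=1$ and $y$ has at most $j$ nonzero entries. For $j\le j_0$, this follows from the distance bound. Let $j>j_0$. If at least $m$ entries have modulus at least $t_j$, use (15). Otherwise delete the entries of modulus below $t_j$ and apply the induction hypothesis for $m<j$. By (11),

$$\Big\|\sum_ky_ka_k\Big\|_{r_j}\ge\sigma_m-jt_jB=\sigma_m/2\ge\sigma_j.$$

It remains to estimate $\ell_j=\log(1/\sigma_j)$. Let $b_j=j^{1/d}\log(en/j)$. For large $n$, we have $\ell_j\le Cb_j$ when $j\le j_0$. For $j>j_0$,

$$\ell_j\le2\ell_m+Cb_j,\qquad b_m\le(2\lambda)^{1/d}\big(1+\log(1/\lambda)\big)b_j\le b_j/4.$$

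Induction gives $\ell_j\le2Cb_j$. Since $b_j\le d\,n^{1/d}$ for $j\le n$, the lemma follows. ∎

*Proof of Theorem 6.* Write $R=R_n$, so that $R\le Cn^{1/d}$ by Lemma 4. Let $\phi\in\mathcal P_R$ be a unit Lyapunov polynomial. By Lemma 5, the set $\mathcal E=\{k:a_k(\phi)\le\epsilon^R\}$ has at most

$$j=\min\{n,\lfloor M_R+\theta n\rfloor\}$$

elements, and $j\ge j_0$ for large $n$.

By Lemma 6, the linear map $\sum_{k\in\mathcal E}y_ka_k\mapsto\sum_{k\in\mathcal E}y_k$ is well defined on the span of these $a_k$ in $\mathcal P_{r_j}$. Its norm is at most $Q=ne^{Cn^{1/d}}$. It is therefore represented by some $\psi\in\mathcal P_{r_j}$ with $\|\psi\|\le Q$ and $a_k(\psi)=1$ for all $k\in\mathcal E$.

Put $\kappa=\epsilon^R/(2BQ)$ and $\tilde\phi=\phi+\kappa\psi$. On $\mathcal E$ we have $a_k(\tilde\phi)\ge\kappa$, because $a_k(\phi)>0$. Outside $\mathcal E$, (11) gives $a_k(\tilde\phi)\ge\epsilon^R/2\ge\kappa$. Since $\|\tilde\phi\|\le2$, the margin is at least $\kappa/2\ge e^{-Cn^{1/d}}$.

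The degree of $\tilde\phi$ is at most $\max\{R,r_j\}$, and (3) gives

$$r_j\le(1+\theta)\big(R+d+(d!\,\theta n)^{1/d}\big)+1.$$

This is at most $R+\zeta n^{1/d}$ when $\theta$ is small enough and $n$ is large. ∎

## Appendix G: Proofs of Theorems 7 and 8

*Proof of Theorem 7.* Let $d\ge2$. By Lemma 4, $R_n\le Cn^{1/d}$. Since $\binom nr\ge(n/r)^r$, the quantity in Theorem 4 satisfies

$$\log(1/J_{R_n})\ge(1-1/d)R_n\log n-Cn^{1/d}. \tag{18}$$

Fix $\zeta>0$ and put $r=R_n+\lceil\zeta n^{1/d}\rceil$. With high probability, Theorem 6 gives a Lyapunov polynomial in $\mathcal P_r$ with $\log(1/\Delta)\le Cn^{1/d}$. Since $n/r\le n^{1-1/d}/\zeta$, the number $V$ in (8) satisfies

$$\log V\le(1-1/d)(R_n+\zeta n^{1/d})\log n+Cn^{1/d}, \tag{19}$$

where $C$ may depend on $\zeta$.

Theorems 4 and 5 give $1/J_{R_n}\le1/I_n\le2V$. As $\zeta$ is arbitrary, (18) and (19) prove the limit in part 2.

Now insert the bounds of Lemma 4 into (18) and (19). If $\omega>0$, then $J_{R_n}\le1/2$ with high probability. The delay bounds of Theorems 4 and 5 then give the brackets in parts 1 and 2, because $A\log(1+\gamma/A)$ increases with $A$.

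Let $d=1$ and $\omega>0$. With high probability $R_n\ge\omega n/4$. For $r=\lfloor n\min\{\omega/4,1/(e\Gamma)\}\rfloor$, we have

$$J_r\le4\Gamma(\Gamma r/n)^r\le4\Gamma e^{-r}.$$

Theorem 4 gives the lower bracket.

For the upper bracket, define $\phi\in\mathcal P_n$ by

$$\phi'(p)=\sum_k\operatorname{sgn}(\delta_k)\prod_{l\ne k}\frac{p-p_l}{p_k-p_l}.$$

Then $a_k(\phi)=|\delta_k|\ge\eta$, and

$$\|\phi\|\le n2^n\max_k\prod_{l\ne k}|p_k-p_l|^{-1}.$$

The $p_l$ have a bounded density, so conditioning on $p_k$ gives $\mathbb E\prod_{l\ne k}|p_k-p_l|^{-1/2}\le C^n$. By Markov's inequality and a union bound, the margin is at least $e^{-Cn}$ with high probability. Theorem 5 with $r=n$ completes the proof. ∎

*Proof of Theorem 8.* In case 1, normalize $\phi$ to be a unit element of some $\mathcal P_r$. By (12), with probability at least $1-C/n$ we have $a_k(\phi)\ge n^{-2r}$ for all $k$. Theorem 5 gives a polynomial delay.

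In case 2, fix an integer $r>\max\{K,1\}$. For each unit $\phi\in\mathcal P_r$, there is $t>0$ with $\Pr(a_1(\phi)<-t)>0$. By (11), a sensor with $a_k(\phi)<-t$ prevents every element of $\mathcal P_r$ within distance $t/B$ of $\phi$ from being a Lyapunov polynomial. Finitely many such neighborhoods cover the unit sphere of $\mathcal P_r$, and with high probability each is excluded by some sensor. Hence $R_n>r$ with high probability. Theorem 4 then gives, for large $n$,

$$\liminf_{\gamma\to\infty}\frac{\mathsf D_1(\gamma)}{\log\gamma}\ge\frac c{J_r}\ge n^K.\qquad∎$$
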